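# The Robust Orlicz Risk over Long Horizons with an Application to Photovoltaic Power Generation

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine the long-horizon behavior of stochastic control under the recursive robust Orlicz risk of Yoshioka and Tsujimura. We assume a smooth Orlicz function, bounded costs per period, and a positive optimal average cost $\Lambda_0$. We also assume that, for small risk sensitivities, the optimal exponential cost grows linearly up to a uniformly bounded error. No Markov property is needed. The optimal Orlicz risk over a horizon $T$ is then $\Lambda_0T+\frac{\eta'\sigma_*^2}{2\Lambda_0}\log T+o(\log T)$, where $\eta'$ is the net aversion parameter and $\sigma_*^2$ is the least asymptotic variance compatible with average optimality. More precisely, it lies within $O(\log T/\log\log T)$ of the solution of $\dot y=\Lambda(\eta'/y)$, where $\Lambda$ is the value of ergodic risk-sensitive control. This error order cannot be improved. If the growth assumption holds at every sensitivity, the same equation gives the limit when $\eta'$ is proportional to $T$. We verify all assumptions, and $\sigma_*>0$, for a photovoltaic system whose mean daytime output under full cloud cover is below its discharge capacity.

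## 1. INTRODUCTION

### 1.1. Background

Energy systems are operated for decades, so a criterion for their control has to be understood over long horizons. Yoshioka and Tsujimura [1] built a recursive criterion from the robust Orlicz premia of [2]. An Orlicz function expresses aversion to risk, and a relative entropy penalty expresses aversion to model uncertainty. In their formally derived Hamilton–Jacobi–Bellman (HJB) equation for the value $\Psi$, the two aversions enter through a quadratic gradient term with coefficient $\eta'/(2\Psi)$.

In a computation for a photovoltaic system, they observed that this term fades as the remaining time grows, and concluded that the criterion is appropriate for short horizons. This raises three questions. How much of the aversion survives over a long horizon? Which controls does it favor? How must $\eta'$ be chosen so that it does not disappear?

Equations with this singular term have been studied on a fixed horizon [3], and a discounted variant of the criterion appears in [4]. Long-run risk-averse control is well developed for the exponential criterion [5–7] and for more general risk maps [8,9]. That theory relies on translation invariance, which the Orlicz risk lacks.

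Without translation invariance, the closest results known to us are of first order. Bäuerle and Rieder [10] showed that a convex power utility of the total cost leads to the risk-neutral average cost. Cavazos-Cadena and Hernández-Hernández [11] treated general utilities of the total cost in finite chains through the Arrow–Pratt index. These criteria are not recursive. Al-Najjar and Shmaya [12] found the patient limit of Epstein–Zin utility for uncontrolled, conditionally i.i.d. consumption.

### 1.2. Contribution

We answer the three questions for controlled systems with bounded costs that satisfy the growth assumptions of Section 2.2. We obtain:

- ✓ A logarithmic law for the optimal Orlicz risk, and an approximation with an optimal error order.
- ✓ The scale of $\eta'$ at which aversion persists, and the limit on that scale.
- ✓ A verification of the assumptions for the photovoltaic system of [1].

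#### 1.2.1 Logarithmic Law

Theorem 1 reduces the Orlicz problem to a scalar differential equation, uniformly in the time step and in aversion parameters bounded away from zero. It identifies the coefficient of $\log T$ through the least variance among average-optimal controls. This secondary criterion is due to Mandl [13]. Its relation to the exponential criterion, and the stability of optimal policies at small sensitivities, are known for finite Markov decision processes [14,15].

A logarithmic term of the same algebraic origin occurs, without control, in the resistance of random trees [16]. To our knowledge, no such expansion was known for control under a recursive criterion without translation invariance.

#### 1.2.2 Persistent Aversion

Theorem 2 gives the limit when $\eta'$ is proportional to $T$, assuming the growth condition at every sensitivity. If also $\sigma_*>0$, the optimal risk per unit time tends to the risk-neutral average exactly when $\eta'=o(T)$.

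#### 1.2.3 Method and Application

We compare the Orlicz risk with exponential criteria using Pratt's argument [17]. A sensitivity inversely proportional to the value is familiar from homothetic robust control [18]. Letting the parameter of a stationary problem drift slowly is a classical device in stochastic games [19].

The difficulty is that resetting the sensitivity whenever the remaining time halves produces an error of order $\log T$, as large as the term sought. The new ingredient is Lemma 3. It uses a quadratic corrector to follow one control through a wide range of sensitivities, without any continuity of relative value functions in the sensitivity.

Theorem 3 applies the results to the model of [1], including its degenerate diffusion, seasonal forcing, state constraints, and discontinuous penalty.

#### 1.2.4 Organization of The Paper

**Section 2** describes the controlled system. **Section 3** defines the Orlicz risk and states the main results. **Section 4** treats the photovoltaic system, and **Section 5** concludes. The proofs are in the **Appendices**.

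## 2. STOCHASTIC MODEL

### 2.1. Controlled System

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ be a filtered probability space with $\mathcal F_0$ trivial. Write $\mathbb E_t$ and $\mathrm{Var}_t$ for the conditional mean and variance. Time is divided into periods of length one, and $m,n,N,S,T$ are nonnegative integers. For a process $h$, put $\Delta h=h_{n+1}-h_n$.

Each control $u$ in a nonempty set $\mathcal A$ has an adapted nondecreasing cumulative cost $A^u$ with $A^u_0=0$. The cost per period is bounded:
$$c^u_{n+1}:=A^u_{n+1}-A^u_n\le\bar D .$$
We omit the superscript when the control is clear.

An equivalence relation $v\sim_nu$ expresses that two controls agree up to time $n$. We require the following usual properties.

- All controls are $\sim_0$-equivalent, and $v\sim_{n+1}u$ implies $v\sim_nu$.
- If $v\sim_nu$, then $A^v=A^u$ on $[0,n]$.
- (Pasting) If $v_1,v_2,\ldots\sim_nu$ and $(E_i)$ is an $\mathcal F_n$-measurable partition, then some $v\sim_nu$ has $A^v=A^{v_i}$ on each $E_i$.

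### 2.2. Risk-Sensitive Cost

For bounded $Z$, set
$$\mathcal E^\theta_t(Z)=\theta^{-1}\log\mathbb E_te^{\theta Z}\quad(\theta>0),\qquad \mathcal E^0_t=\mathbb E_t. \tag{1}$$
The optimal risk-sensitive cost and its growth rate are
$$J^u_\theta(n,m)=\operatorname*{ess\,inf}_{v\sim_nu}\mathcal E^\theta_n(A^v_m-A^v_n),\qquad \Lambda(\theta)=\limsup_{N\to\infty}\frac{J_\theta(0,N)}N. \tag{2}$$
Put $\Lambda_0=\Lambda(0)$. The function $\Lambda$ is nondecreasing with values in $[\Lambda_0,\bar D]$. It is continuous on $(0,\infty)$ because $\theta\Lambda(\theta)$ is $\bar D$-Lipschitz.

Our assumptions concern the bound
$$|J^u_\theta(n,m)-(m-n)\Lambda(\theta)|\le K\quad\text{a.s., for all }u\in\mathcal A\text{ and }n\le m. \tag{3}$$

**Assumption 1** We have $\Lambda_0>0$, and there are $\theta_0>0$ and $K$ such that (3) holds for all $\theta\in[0,\theta_0]$.

**Assumption 2** For each $\theta>0$, (3) holds with a constant that may depend on $\theta$.

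**Remark 1** For a time-homogeneous Markov system, (3) holds when the initial state changes the optimal cost by at most $K$. Indeed, the largest optimal cost over initial states is subadditive in the horizon, and the smallest is superadditive. For example, Assumption 1 holds for every finite communicating Markov decision process with nonnegative costs and $\Lambda_0>0$. One can steer from any state to any other in a time $\tau$ with geometric tails, at an additional cost of at most $\mathcal E_0^{\theta_0}(\bar D\tau)$.

## 3. ORLICZ RISK AND ITS LONG-HORIZON LIMIT

### 3.1. Recursive Utility

Fix a convex increasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(1)=1$, of class $C^3$ near $1$. Let $\eta>0$ be the uncertainty aversion.

The robust Orlicz risk maximizes the conditional mean of $\Phi(Z/w)$ over equivalent measures, with relative entropy divided by $\eta$ as a penalty. By the Gibbs variational formula, this supremum is $\mathcal E^\eta_t(\Phi(Z/w))$. Hence, with $\Theta=e^{\eta\Phi}$, the risk of a bounded $Z\ge0$ is
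$$\|Z\|_t=\operatorname{ess\,inf}\{w>0:\ w\text{ is }\mathcal F_t\text{-measurable},\ \mathbb E_t\Theta(Z/w)\le\Theta(1)\}. \tag{4}$$
It is monotone in $Z$ and in $\eta$, and $\mathbb E_tZ\le\|Z\|_t\le\operatorname{ess\,sup}Z$.

For a time step $k\in\{1,\frac12,\frac13,\ldots\}$, the recursion of [1] is
$$\Psi^u_T=0,\qquad \Psi^u_t=\|\Psi^u_{t+k}+A^u_{t+k}-A^u_t\|_t. \tag{5}$$
The net aversion parameter is
$$\eta'=\frac{\Theta''(1)}{\Theta'(1)}=\eta\Phi'(1)+\frac{\Phi''(1)}{\Phi'(1)}\ \ge\ \eta. \tag{6}$$

We also allow $k=0$ when $(\mathcal F_t)$ is the augmented filtration of a Brownian motion $B$ and the processes $A^u$ are continuous. In this case we use the game that [1, Proposition 2] associates with the HJB equation:
$$\Psi^u_0=\sup_{\phi\in\mathcal B}\mathbb E_{\mathbb Q(\phi)}\int_0^T\Gamma_t\,dA^u_t,\qquad \Gamma_t=\exp\Big(-\int_0^t\frac{|\phi_s|^2}{2\eta'}ds\Big). \tag{7}$$
Here $\mathcal B$ consists of the progressive processes satisfying Novikov's condition, and $B$ has drift $\phi$ under $\mathbb Q(\phi)$.

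In every case, the optimal Orlicz risk is $V_T=\inf_{u\in\mathcal A}\Psi^u_0$.

### 3.2. Logarithmic Law

Define the profile $\psi$ by
$$\int_0^{\psi(\tau)}\frac{ds}{\Lambda(1/s)}=\tau,\qquad\tau\ge0. \tag{8}$$
Then $y(T)=\eta'\psi(T/\eta')$ solves $\dot y=\Lambda(\eta'/y)$ with $y(0)=0$. The profile depends on the controlled system, but not on $\Phi$, $\eta$, or $k$.

**Theorem 1** *Let Assumption 1 hold and fix $\eta_0>0$.*

*(a) There is a constant $C$, depending only on $\Phi,\eta_0,\bar D,K,\theta_0,\Lambda_0$, such that for all $\eta\ge\eta_0$, all time steps $k$, and all $T\ge16\eta'$,*
$$|V_T-\eta'\psi(T/\eta')|\le C\eta'\,\frac{\log(T/\eta')}{\log\log(T/\eta')}. \tag{9}$$

*(b) The limit $\sigma_*^2=2\lim_{\theta\downarrow0}(\Lambda(\theta)-\Lambda_0)/\theta$ exists and is finite. As $T/\eta'\to\infty$, uniformly in $\eta\ge\eta_0$ and $k$,*
$$V_T=\Lambda_0T+\Big(\frac{\sigma_*^2}{2\Lambda_0}+o(1)\Big)\,\eta'\log\frac T{\eta'}. \tag{10}$$

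*(c) The constant $\sigma_*^2$ is the least asymptotic variance compatible with average optimality:*
$$\sigma_*^2=\lim_{M\to\infty}\ \liminf_{N\to\infty}\ \frac1N\inf\{\mathrm{Var}A^u_N:\ \mathbb EA^u_N\le\Lambda_0N+M\}. \tag{11}$$
*The same formula holds with $\limsup$.*

The proof is in **Appendix B**. It constructs a control achieving the accuracy in (9). For fixed $\eta$, this control concatenates $O(\log T/\log\log T)$ nearly optimal risk-sensitive controls, whose sensitivities increase toward the terminal time.

The optimal risk thus reflects the least mean at order $T$ and the least variance at order $\log T$. Up to the error in (9), $\Phi$ and $\eta$ matter only through $\eta'$. For $k>0$, this remains true when the system has jumps.

The error order in (9) is optimal under Assumption 1, as shown in **Appendix C**.

**Proposition 1** *There is a system satisfying Assumption 1 such that, for $k=1$ and every fixed $\Phi$ and $\eta$,*
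$$\limsup_{T\to\infty}\frac{V_T-\eta'\psi(T/\eta')}{\log T/\log\log T}\ge\frac18 .$$

### 3.3. Aversion Proportional to the Horizon

We now keep $\Phi$ fixed and let $\eta$ and $k$ depend on $T$. The following result is proved in **Appendix D**.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $T\to\infty$ with $\eta\ge\eta_0>0$.*

*(a) If $T/\eta'\to\tau\in(0,\infty)$, then $V_T/T\to\psi(\tau)/\tau$.*

*(b) If $\sigma_*>0$, then $V_T/T\to\Lambda_0$ if and only if $\eta'/T\to0$.*

By (8), the limit in (a) depends on the ergodic values $\Lambda(\theta)$ for all $\theta\ge1/\psi(\tau)$.

## 4. APPLICATION

### 4.1. Photovoltaic System

We use the model of [1] on the canonical Wiener space, with one year as the unit of time. The cloud cover $X\in[0,1]$ and the stored energy $Y$ satisfy
$$dX_t=r(a-X_t)dt+\sigma X_t(1-X_t)dB_t,\qquad dY_t=(f(t,X_t)-u_t)dt, \tag{12}$$
where $r,\sigma>0$ and $0<a<1$. The output is $f(t,x)=I_t(1-f_0x^{f_1})$ with $0<f_0<1$ and $f_1>0$. The clear-sky output $I\ge0$ is deterministic, bounded, measurable, 1-periodic, and not almost everywhere zero.

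A progressive discharge $u\ge0$ is admissible if $0\le Y\le\bar Y$ and, for almost every $t$, we have $u_t=0$ when $Y_t=0$ and $u_t\le U$ when $Y_t<\bar Y$. The cost is $A^u_t=\int_0^tD_s\,ds$ with
$$D_t=\tfrac12(\lambda_t-u_t)_+^2+\tfrac{w_1}2(U-u_t)_+^2+w_2\,\mathbb I(Y_t=0). \tag{13}$$
Here $\bar Y,U,w_1>0$ and $w_2\ge0$. The target $\lambda_t\in[0,U]$ is deterministic, measurable, and 1-periodic.

### 4.2. Long-Horizon Behavior

Consider the condition
$$\int_0^1f(t,1)\,dt<U\cdot\mathrm{Leb}\{t\in[0,1]:I_t>0\}. \tag{14}$$
It says that the mean daytime output under full cloud cover is below the discharge capacity. With the parameters of [1] and irradiance in W/m², it holds whenever the mean daytime irradiance on the panel is below 1050.

**Theorem 3** *Under (14), the photovoltaic system satisfies Assumptions 1 and 2. The function $\Lambda$ does not depend on the initial state, and $\sigma_*>0$. Hence all conclusions of Theorems 1 and 2 hold, both for the recursion (5) and for the game (7).*

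The proof is in **Appendix E**. This makes the numerical observation in [1, Section 4.3] precise. For fixed aversion, the premium $V_T-\Lambda_0T$ diverges logarithmically, so the premium per unit time vanishes. Taking $\eta'$ proportional to $T$ keeps the premium per unit time positive.

## 5. CONCLUSION

Under our assumptions, the optimal robust Orlicz risk follows a scalar flow through the values of ergodic risk-sensitive control. The flow yields the logarithmic premium, its variance coefficient, and the scale at which aversion persists.

Unbounded costs and systems that violate (3) are not covered. We work with (5) and (7) directly and make no claim about uniqueness for the singular HJB equation. We also leave open whether the difference in (9) is bounded for the photovoltaic system at fixed $\eta$.

# APPENDICES

Unless stated otherwise, $C$ and implied constants depend only on the quantities listed in Theorem 1(a). They may change from line to line.

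## A. Auxiliary Results

### A.1. Potentials

By pasting, the family in the essential infimum (2) is directed downward. The infimum is therefore the limit of a decreasing sequence from the family. Countable pasting gives, for each $\varepsilon>0$, a control $v\sim_nu$ attaining $J^u_\theta(n,m)$ within $\varepsilon$ almost surely. This is the standard selection argument (El Karoui, 1981).

We call an adapted process $h$ with $|h|\le K+1$ a *$\theta$-potential* of $u$ on $[m,m']$ if
$$\mathcal E^\theta_n(c^u_{n+1}+\Delta h)\ge\Lambda(\theta),\qquad m\le n<m'. \tag{15}$$
It is *exact* if equality holds.

**Lemma 1** *Assume (3) at $\theta$, and fix $u$ and $m\le m'$. Then $u$ has a $\theta$-potential on $[m,m']$ bounded by $K$. Moreover, some $v\sim_mu$ has an exact $\theta$-potential there.*

We call such a control $v$ *$\theta$-optimal* on $[m,m']$.

*Proof.* Selection at time $n+1$ and the tower property give
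$$J^u_\theta(n,m')\le\mathcal E^\theta_n\big(c^u_{n+1}+J^u_\theta(n+1,m')\big).$$
Thus $h_n=J^u_\theta(n,m')-(m'-n)\Lambda(\theta)$ is a potential.

Next modify the control successively at $n=m,\ldots,m'-1$. At time $n$, choose a continuation that is within $1$ of the essential infimum and is no worse than the current continuation. Pasting permits both requirements. By the tower property, this does not increase the conditional costs at earlier times. For the resulting control $v$,
$$h_n=\mathcal E^\theta_n(A^v_{m'}-A^v_n)-(m'-n)\Lambda(\theta)$$
lies in $[-K,K+1]$ and is exact. ∎

Under Assumption 1, put $G(\theta)=(\Lambda(\theta)-\Lambda_0)/\theta$. For a $0$-optimal control, the variables $c_{n+1}+\Delta h-\Lambda_0$ are bounded martingale differences. Hoeffding's lemma therefore gives $0\le G\le C$ on $(0,\infty)$.

For uniformly bounded $Z$ and $0\le\theta\le1$, we also use
$$\mathcal E^\theta_n(Z)=\mathbb E_nZ+\tfrac\theta2\mathrm{Var}_nZ+O(\theta^2). \tag{16}$$

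### A.2. Comparison with Exponential Criteria

**Lemma 2** *Let Assumption 1 hold. For each $b>0$ there is $L=L(b,\bar D,\Phi,\eta_0)$ with the following property, for all $\eta\ge\eta_0$, $k$, $u$, and $S\le T$.*

*Let $(W_n)_{n\le S}$ be adapted. For $n<S$, let $\theta_n>0$ be deterministic, and suppose that $W_{n+1}$ lies in a deterministic interval $[\underline W_n,\overline W_n]$ of length at most $b$, with $\underline W_n>L$.*

*(a) If $W_S\ge\bar D(T-S)$ and, for $n<S$,*
$$W_n\ge\mathcal E^{\theta_n}_n(c_{n+1}+W_{n+1}),\qquad\theta_n(\underline W_n-L)\ge\eta',$$
*then $\Psi^u_0\le W_0$.*

*(b) If $W_S\le\Lambda_0(T-S)-K$ and, for $n<S$,*
$$W_n\le\mathcal E^{\theta_n}_n(c_{n+1}+W_{n+1}),\qquad\theta_n(\overline W_n+L)\le\eta',$$
*then $\Psi^u_0\ge W_0$.*

*Proof.* We have $\Theta''/\Theta'=\eta\Phi'+\Phi''/\Phi'$ and $\eta_0\le\eta\le\eta'$. Hence there are $\delta_0,C_0>0$ such that, for $|z-1|\le\delta_0$,
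$$\Theta'(z)>0,\qquad|\Theta''(z)/\Theta'(z)-\eta'|\le C_0\eta'|z-1|. \tag{17}$$
Put $b'=b+\bar D$ and $L=\bar D+2C_0b'+b'/\delta_0$. Within the period $[n,n+1]$, write $\theta=\theta_n$ and interpolate by
$$\tilde W_t=\mathcal E^\theta_t(A_{n+1}-A_t+W_{n+1})\in[\underline W_n,\overline W_n+\bar D].$$

*The case $k>0$.* Put $w=\tilde W_t$ and $Z=\tilde W_{t+k}+A_{t+k}-A_t$. Then $\mathbb E_te^{\theta(Z-w)}=1$ and $|Z/w-1|\le b'/w\le\delta_0$. Let $\gamma=\theta w$.

In (a), $\gamma\ge\eta'(1+L/w)$. By (17), $\Theta''/\Theta'\le\gamma$ between $1$ and $Z/w$. Integrating twice gives
$$\frac{\Theta(Z/w)-\Theta(1)}{\Theta'(1)}\le\frac{e^{\theta(Z-w)}-1}{\gamma}.$$
Taking conditional expectations yields $\|Z\|_t\le w$.

In (b), $\gamma\le\eta'\big(1-(L-\bar D)/(2w)\big)$, so the displayed inequality is reversed. Since $\Theta$ is strictly increasing on $[1-\delta_0,\infty)$, we obtain $\|Z\|_t\ge w$.

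Both assertions follow by backward induction, starting from
$$\Lambda_0(T-S)-K\le\mathbb E_S(A_T-A_S)\le\Psi^u_S\le\bar D(T-S).$$

*The case $k=0$.* Martingale representation gives
$$d\tilde W=-dA-\tfrac\theta2|\zeta|^2dt+\zeta\cdot dB$$
within each period. Under $\mathbb Q(\phi)$, the bounded process $\Gamma_t\tilde W_t+\int_0^t\Gamma\,dA$ has drift
$$\Gamma\Big(\zeta\cdot\phi-\frac\theta2|\zeta|^2-\frac{\tilde W}{2\eta'}|\phi|^2\Big).$$

In (a), this is nonpositive because $\theta\tilde W\ge\eta'$. The jumps between periods are also nonpositive, and $\Gamma_SW_S\ge\int_S^T\Gamma\,dA$. Thus $\Psi^u_0\le W_0$.

In (b), we have $\theta\tilde W\le\eta'$. The choice $\phi=\eta'\zeta/\tilde W$ makes the drift nonnegative, and the jumps are nonnegative. Use this choice until
$$\varrho=S\wedge\inf\Big\{t:\int_0^t|\phi|^2ds\ge M\Big\},$$
and use $\phi=0$ afterward. Then $\phi\in\mathcal B$ and
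$$W_0\le\mathbb E_{\mathbb Q(\phi)}\Big[\int_0^\varrho\Gamma\,dA+\Gamma_\varrho\tilde W_\varrho\Big].$$
On $\{\varrho<S\}$, we have $\Gamma_\varrho=e^{-M/(2\eta')}$. On $\{\varrho=S\}$, the term $\Gamma_SW_S$ is at most the conditional mean of $\int_S^T\Gamma\,dA$. Letting $M\to\infty$ proves (b). ∎

### A.3. A Quadratic Corrector

**Lemma 3** *Under Assumption 1, there is $\beta_0\in(0,\min\{1,\theta_0\}]$ with the following property. Let $0\le\alpha\le\beta\le\beta_0$ with $\beta>0$, and let $h$ be an $\alpha$-potential of a control on an interval. Put*
$$\xi=c_{n+1}+\Delta h-\Lambda(\alpha),\qquad s=\mathcal E^\alpha_n(\xi)\ge0.$$
*There is an adapted process $g$ with $|g|\le C/\beta$ such that, in every period of the interval,*
$$q:=\tfrac12\mathrm{Var}_n\xi+\mathbb E_n\Delta g\ \ge\ G(\beta)-C\big(\sqrt\beta+\alpha/\beta\big)-2s/\beta. \tag{18}$$

*Proof.* Let $h'$ be a $\beta$-potential of the same control, and define $\xi'$ and $s'\ge0$ correspondingly. Put $d=h'-h$, so that $\xi'=\xi+\Delta d+\Lambda(\alpha)-\Lambda(\beta)$. By (16),
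$$\tfrac12\mathrm{Var}_n\xi'+\frac{\mathbb E_n\Delta d}\beta=G(\beta)+\frac{s'-s}\beta+O(\beta+\alpha/\beta). \tag{19}$$
In particular, $|\mathbb E_n\Delta d|\le s+s'+C\beta$. Since $d$ is bounded,
$$\mathbb E_n(\Delta d)^2=\mathbb E_n\Delta(d^2)-2d_n\mathbb E_n\Delta d\le\mathbb E_n\Delta(d^2)+C(s+s'+\beta).$$
The Cauchy–Schwarz and Young inequalities give
$$\mathrm{Var}_n\xi'-\mathrm{Var}_n\xi\le C\big(\mathbb E_n(\Delta d)^2\big)^{1/2}\le C\sqrt\beta+\frac{\mathbb E_n(\Delta d)^2}{\sqrt\beta}.$$
Now set
$$g=\frac d\beta+\frac{d^2}{2\sqrt\beta}.$$
Combining these estimates with (19) yields
$$q\ge G(\beta)+\frac{s'-s}\beta-\frac{C(s+s')}{\sqrt\beta}-C\big(\sqrt\beta+\alpha/\beta\big).$$
Choose $\beta_0$ so that $C\sqrt{\beta_0}\le1$. The coefficient of $s'$ is then nonnegative, and (18) follows. ∎

We record three consequences. For $0<\theta\le\beta$, applying (16) at $\theta$ and at $\alpha$ gives
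$$\mathcal E^\theta_n\big(c_{n+1}+\Delta h+(\theta-\alpha)\Delta g\big)=\Lambda(\alpha)+s+(\theta-\alpha)q+O\big(\max\{\alpha,\theta\}^2/\beta\big).$$

First take $\alpha=0$ and $\theta\le\beta/2$. Since $s(1-2\theta/\beta)\ge0$, every control satisfies
$$\mathcal E^\theta_n(c_{n+1}+\Delta h+\theta\Delta g)\ge\Lambda_0+\theta\big[G(\beta)-C(\sqrt\beta+\theta/\beta)\big]. \tag{20}$$

Next take an $\alpha$-optimal control and its exact potential, so that $s=0$. For $0<\theta\le\alpha\le\beta$,
$$\mathcal E^\theta_n\big(c_{n+1}+\Delta h-(\alpha-\theta)\Delta g\big)\le\Lambda_0+\theta G(\beta)+\alpha\big[G(\alpha)-G(\beta)+C(\sqrt\beta+\alpha/\beta)\big]. \tag{21}$$

Finally, iterate (20) over $[0,N]$, minimize over controls, and let $N\to\infty$. This gives
$$G(\theta)\ge G(\beta)-C(\sqrt\beta+\theta/\beta),\qquad 0<\theta\le\beta/2,\quad\beta\le\beta_0. \tag{22}$$
We use the same constant $C$ in (20)–(22).

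## B. Proof of Theorem 1

Put
$$\kappa=\eta'/\Lambda_0,\qquad\ell=\log(T/\eta'),\qquad R=\ell^{1/4},\qquad y=\eta'\psi(T/\eta').$$
Both $V_T$ and $y$ lie in $[0,\bar DT]$, so (9) is immediate for bounded $\ell$. We therefore assume that $\ell$ is large. Note that $\kappa\ge\eta_0/\Lambda_0$.

*Step 1: The profile.* By (8), $T=\int_0^yds/\Lambda(\eta'/s)$ and $\Lambda_0T\le y\le\bar DT$. Substituting $\theta=\eta'/s$ and using $1/\Lambda(\theta)=1/\Lambda_0+O(\theta)$ gives
$$y-\Lambda_0T=\eta'\int_{\eta'/y}^\infty\frac{\Lambda(\theta)-\Lambda_0}{\Lambda(\theta)}\frac{d\theta}{\theta^2}=\kappa\int_{\kappa/T}^1G(\theta)\frac{d\theta}\theta+O(\kappa). \tag{23}$$

Let $\beta_j=\beta_0R^{-j}$, $t_0=\lfloor\kappa/\beta_2\rfloor$, and $S=T-t_0$. Then $t_0$ is comparable to $\kappa R^2$. Write $t=T-n$ for the remaining time. For $j\ge2$, *block $j$* consists of the periods $n\ge0$ with
$$\beta_{j+1}\le\kappa/t<\beta_j.$$
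The blocks partition $\{0,\ldots,S-1\}$, and there are $O(\ell/\log\ell)$ of them. Define
$$\Sigma=\sum_j\ \sum_{n\text{ in block }j}\frac\kappa t\,G(\beta_{j-2}).$$

On a complete block, $\sum\kappa/t=\kappa\log R+O(\beta_j)$. For $\theta\in[\beta_{j+1},\beta_j]$, (22) gives
$$G(\beta_{j-1})-e_j\le G(\theta)\le G(\beta_{j+2})+e_j,\qquad e_j=C\big(\sqrt{\beta_{j-1}}+1/R\big).$$
Since $G$ is bounded, a fixed shift of the indices changes $\sum_jG(\beta_j)$ by $O(1)$. Thus both $\Sigma/\kappa$ and the last integral in (23) equal
$$\log R\sum_jG(\beta_j)+O(\log R+\ell/R).$$
Consequently,
$$y=\Lambda_0T+\Sigma+O(\kappa\ell^{3/4}). \tag{24}$$

*Step 2: The upper bound.* Pass through the blocks in calendar order, and use Lemma 1 to choose a control that is $\beta_j$-optimal on block $j$. Later choices do not change the costs on earlier blocks.

On block $j$, apply (21) with $\alpha=\beta_j$, $\beta=\beta_{j-2}$, and $\theta=\theta_n=\kappa/t$. Using the processes $h,g$ of that block, put
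$$H_n=h_n-(\beta_j-\theta_n)g_n,\qquad H_S=0.$$
Then $|H_n|\le C$ and
$$\mathcal E^{\theta_n}_n(c_{n+1}+H_{n+1})\le H_n+\mu_n,\qquad\mu_n=\Lambda_0+\theta_nG(\beta_{j-2})+\beta_j\rho_j+\varepsilon_n.$$
Here
$$\rho_j=G(\beta_j)-G(\beta_{j-2})+C\big(\sqrt{\beta_{j-2}}+R^{-2}\big)$$
is nonnegative by (22). We take $\varepsilon_n=C$ in the last period of a block and $\varepsilon_n=C(\theta_{n+1}-\theta_n)/\beta_{j-2}$ otherwise. These errors sum to $O(1)$ on each block.

Set
$$W_n=H_n+\sum_{i=n}^{S-1}\mu_i+\bar Dt_0+C_1. \tag{25}$$
Since $\mu_i\ge\Lambda_0$, a sufficiently large constant $C_1$ ensures $W_{n+1}\ge\Lambda_0t+L$. Lemma 2(a) then gives $V_T\le W_0$.

Block $j$ has at most $\kappa R/\beta_j$ periods. The differences of $G$ telescope, so $\sum_j\rho_j\le C(1+\ell/R^2)$. Hence
$$V_T\le\Lambda_0T+\Sigma+C\kappa(R+\ell/R+R^2)+C\ell/\log\ell.$$
The error is $O(\kappa\ell/\log\ell)$.

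*Step 3: The lower bound.* Fix any control. On block $j$, apply (20) with $\beta=\beta_{j-2}$ and
$$\theta_n=(1-1/R)\kappa/t.$$
Put $H_n=h_n+\theta_ng_n$ and $H_S=0$. With $\varepsilon_n$ defined as before,
$$\mathcal E^{\theta_n}_n(c_{n+1}+H_{n+1})\ge H_n+\mu_n,$$
where now
$$\mu_n=\Lambda_0+\theta_n\big[G(\beta_{j-2})-C(\sqrt{\beta_{j-2}}+R^{-2})\big]-\varepsilon_n.$$

Set $W_n=H_n+\sum_{i=n}^{S-1}\mu_i+\Lambda_0t_0-K$. At most $C(1+\log(t/t_0))$ blocks remain after time $n$, so
$$|W_{n+1}-\Lambda_0t|+L\le C\kappa\big(1+\log(t/t_0)\big)\le C\kappa t/t_0\le Ct/R^2. \tag{26}$$
For large $R$, this gives $\underline W_n>L$ and $\overline W_n+L\le(1+1/R)\Lambda_0t$. Lemma 2(b) yields
$$\Psi^u_0\ge W_0\ge\Lambda_0T+(1-1/R)\Sigma-C\kappa(\log R+\ell/R^2)-C\ell/\log\ell.$$
Since $\Sigma\le C\kappa\ell$, Steps 1–3 prove (a).

*Step 4: The logarithmic coefficient.* By (22), $\liminf_{\theta\downarrow0}G(\theta)\ge\limsup_{\beta\downarrow0}G(\beta)$. Thus $G$ has a finite limit $\sigma_*^2/2$ at zero. Equations (9) and (23) prove (b).

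*Step 5: The variance formula.* Fix $M$ and suppose that $\mathbb EA_N\le\Lambda_0N+M$. Use a $0$-potential on $[0,N]$, and sum the variables of Lemma 3 over the periods:
$$P=\sum\mathbb E_n\xi,\qquad Q=\sum(\xi-\mathbb E_n\xi).$$
Then $A_N=\Lambda_0N+Q+P+O(1)$, with $0\le P\le CN$ and $\mathbb EP\le M+C$. Summing (18) gives
$$\mathbb EQ^2\ge2N\big(G(\beta)-C\sqrt\beta\big)-C(1+M)/\beta.$$
The martingale differences are bounded, so $\|Q\|_{L^4}=O(\sqrt N)$. For fixed $M$, we also have $\|P\|_{L^{4/3}}=O(N^{1/4})$. Thus $|\mathbb E[QP]|=O(N^{3/4})$, and
$$\mathrm{Var}(Q+P)\ge\mathbb EQ^2-o(N).$$
A bounded perturbation changes a standard deviation by $O(1)$. Letting $N\to\infty$ and then $\beta\downarrow0$ proves the lower bound in (11).

Conversely, fix $M'>0$ and take an $\alpha$-optimal control on $[0,N]$ with $\alpha=M'/N$. It satisfies
$$\Lambda_0N-K\le\mathbb EA_N\le\mathcal E^\alpha_0(A_N)\le\Lambda_0N+CM'+K+1.$$
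Define $P,Q$ as above using its exact potential. By (16), $\mathbb E_n\xi=-\frac\alpha2\mathrm{Var}_n\xi+O(\alpha^2)$, so $|P|\le CM'$. Moreover,
$$\mathbb EP=\mathbb EA_N-N\Lambda(\alpha)+O(1)\ge-N\alpha G(\alpha)-C.$$
It follows that $\mathbb EQ^2\le2NG(\alpha)+C/\alpha+CN\alpha$. Therefore
$$\limsup_{N\to\infty}\mathrm{Var}(A_N)/N\le\sigma_*^2+C/M'.$$
Letting $M'\to\infty$ proves (c). ∎

## C. Proof of Proposition 1

*The system.* Let independent symmetric signs $\omega_1,\omega_2,\ldots$ generate the filtration. At time $n$, the controller selects a mode $i_n\in\{1,2,\ldots\}$, with $i_{-1}=1$. Put
$$\nu_i=1-\frac1i,\qquad b_i=\sum_{j\ge i}\frac{\nu_{j+1}-\nu_j}{(j+1)!},\qquad T_p=(2^p)!.$$
For $p\ge1$ and $2^{p-1}<i\le2^p$, call mode $i$ *noisy* at time $n$ if $n<i!$ or $T_p-i!\le n<T_p$. Mode $1$ is never noisy. Let $\nu_{i,n}=2$ when the mode is noisy and $\nu_{i,n}=\nu_i$ otherwise. The cost is
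$$c_{n+1}=2+b_{i_n}+\mathbb I(i_n\ne i_{n-1})+\sqrt{\nu_{i_n,n}}\,\omega_{n+1}.$$

*Assumption 1.* Put $e_\theta(\nu)=\theta^{-1}\log\cosh(\theta\sqrt\nu)$ and $e_0=0$. We claim that, for $0\le\theta\le1$, (3) holds with $K=9$ and
$$\Lambda(\theta)=2+\inf_i\{b_i+e_\theta(\nu_i)\}.$$
The conditional risk-sensitive cost of each period is at least this number, which gives the lower bound.

For $0<\theta\le1$ and $\nu\le2$, we have $\theta/4\le\partial_\nu e_\theta\le\theta/2$. Thus $b_i+e_\theta(\nu_i)$ is nondecreasing in $i$ once $(i+1)!\ge4/\theta$. Its minimum is attained at some $i$ with $i!\le4/\theta$. Staying in that mode requires at most one switch and involves at most $2\,i!$ noisy periods. The total additional cost is at most $1+2\theta\,i!\le9$.

For $\theta=0$, choose a mode with $b_i(m-n)\le1$. This proves the claim, with $\Lambda_0=2$.

*A lower bound.* Fix $\Phi$ and $\eta$, and let constants depend on them. Take $T=T_p$, and use $\theta_n,S,t_0$ from Step 3 of Appendix B. Define $W_n$ as $2t_0-K$ plus the infimum of
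$$\sum_{m=n}^{S-1}\big[2+b_{i_m}+\mathbb I(i_m\ne i_{m-1})+e_{\theta_m}(\nu_{i_m,m})\big]$$
over deterministic continuations from the current mode $i_{n-1}$.

As a function of that mode, $W_n$ varies by at most $1$. It satisfies the recursive inequality in Lemma 2(b). It also satisfies (26), because one may switch once to a mode with arbitrarily small $b_i$. Hence $V_T\ge W_0$.

Since $\Lambda$ is monotone, comparing the sum with an integral and using (23) gives
$$2t_0+\sum_{n<S}\Lambda(\theta_n)=\eta'\psi(T/\eta')+O(\ell^{3/4}).$$
Every term in the sum defining $W_0$ is at least the corresponding $\Lambda(\theta_n)$. It remains to bound the total excess from below.

Consider a window of remaining times $i!<t\le(i+4)!$, where $2^{p-1}\le i\le2^p-4$. For large $p$, it lies beyond $t_0$. Any mode sequence falls into one of three cases.

1. It switches within the window. The excess is at least $1$.
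2. It stays in a mode $j\le i$. Since $b_j\ge1/\big(i(i+1)(i+1)!\big)$, the terms $b_j$ sum to at least $i/2$. The terms $\Lambda(\theta_n)-2$ sum to $O(\log i)$.
3. It stays in a mode $j>i$. This mode is noisy for $i!<t\le(i+1)!$. Since $\Lambda(\theta)\le2+e_\theta(1)$, the excess in each such period is at least $\theta_n/4$. Their sum is at least a positive multiple of $\log i$.

For large $p$, the excess is at least $1$ in every case. There are $2^{p-3}$ disjoint windows, and $\log T_p/\log\log T_p\sim2^p$. ∎

## D. Proof of Theorem 2

The profile is concave, with $\psi'=\Lambda(1/\psi)\in[\Lambda_0,\bar D]$. Fix $0<\delta<\tau/2$, and define continuous piecewise linear functions $\psi^\pm$ that vanish at zero.

- On $[0,\delta]$, the slopes of $\psi^+$ and $\psi^-$ are $\bar D$ and $\Lambda_0$.
- On $[i\delta,(i+1)\delta]$ with $i\ge1$, their slopes are $\psi'(i\delta)$ and $\psi'((i+1)\delta)$.

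Concavity gives $\psi^-\le\psi\le\psi^+$ and $\psi^+-\psi^-\le2\delta\bar D$.

Put $t_0=\lfloor\delta\eta'\rfloor$ and $S=T-t_0$. Let block $i\ge1$ consist of the periods with $i\delta\eta'<t\le(i+1)\delta\eta'$. The number of blocks stays bounded. Constants may now depend on $\delta$, $\tau$, and the constants in Assumption 2.

For the upper bound, use $\theta_n=1/\psi(i\delta)$ and a $\theta_n$-optimal control on block $i$. Let $H_n$ be its exact potential, with $H_S=0$. Put $\mu_n=\psi'(i\delta)$, adding a constant in the last period of each block to cover the change of potential. Then (25) satisfies the recursive inequality in Lemma 2(a), and
$$W_n=\eta'\psi^+(t/\eta')+C_1+O(1).$$
For large $C_1$, we have $\underline W_n-L\ge\eta'\psi(i\delta)$. Hence $V_T\le\eta'\psi^+(T/\eta')+O(1)$.

For the lower bound, fix any control and use its potentials at $\theta_n=1/\psi((i+1)\delta)$. Put $\mu_n=\psi'((i+1)\delta)$, subtracting a constant in the last period of each block. Replace the final two terms of (25) by $\Lambda_0t_0-C_1$. Then
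$$W_n=\eta'\psi^-(t/\eta')-C_1+O(1).$$
For large $C_1\ge K$, we have $\overline W_n+L\le\eta'\psi((i+1)\delta)$. Also $\underline W_n>L$ eventually, since $\eta'\to\infty$. Lemma 2(b) gives $V_T\ge\eta'\psi^-(T/\eta')-O(1)$. Letting $T\to\infty$ and then $\delta\downarrow0$ proves (a).

If $\eta'/T\to0$, then (10) gives $V_T/T\to\Lambda_0$. Otherwise, $\eta'\ge\delta T$ along a subsequence, for some $\delta>0$. Monotonicity in $\eta$ and (a) give $\liminf V_T/T\ge\delta\psi(1/\delta)$ along that subsequence. If $\sigma_*>0$, then $\Lambda(\theta)>\Lambda_0$ for every $\theta>0$, so this bound exceeds $\Lambda_0$. ∎

## E. Proof of Theorem 3

Constants here depend on the data of the model. We use standard facts about the diffusion in (12). Solutions driven by the same Brownian motion are ordered by their initial values. Variation of constants for $X$ and $1-X$ shows that $0<X_t<1$ for $t>0$. The diffusion is nondegenerate in $(0,1)$, so from an interior point it stays near any prescribed continuous interior path for a finite time with positive probability.

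*Step 1: Imitating a control.* Let $u'$ be admissible for an inflow $f'$, with storage $Y'$. Consider another inflow $f$, an initial storage $y$, a rate $\tilde u\ge0$, and $\rho\in(0,1]$ such that
$$f-\tilde u\ge\rho(f'-u'),\qquad y\ge\rho Y'_0.$$
Discharge at rate $\tilde u$, and additionally discharge any overflow. Skorokhod's reflection formula gives
$$Y_t=\min\Big\{y+\int_0^t(f-\tilde u),\ \min_{s\le t}\Big[\bar Y+\int_s^t(f-\tilde u)\Big]\Big\}\ge\rho Y'_t. \tag{27}$$

If $f\ge f'$ and $y\ge Y'_0$, take $\rho=1$ and $\tilde u=u'$. The resulting control is admissible and has no larger cost, path by path. Hence the optimal value $j_N(x,y)$ of $\mathcal E^\theta_0(A_N)$ from $(x,y)$ is nondecreasing in $x$ and nonincreasing in $y$.

An empty battery can also imitate a control $u$ designed for a full one. It discharges nothing until $\int_0^tu=\bar Y$, when the two storages meet, and follows $u$ afterward. Before they meet, it can be empty only during the first period. Therefore
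$$j_N(x,0)\le j_N(x,\bar Y)+K_1,\qquad K_1=(1+w_1)U\bar Y+w_2. \tag{28}$$

*Step 2: Reduction to two initial states.* For every control $u$ and every $(x,y)$,
$$\begin{aligned}J^u_\theta(n,n+N)&\le j_N(x,y)&&\text{on }\{X_n\le x,\ Y_n\ge y\},\\ J^u_\theta(n,n+N)&\ge j_N(x,y)&&\text{on }\{X_n\ge x,\ Y_n\le y\}.\end{aligned} \tag{29}$$
For the first inequality, shift a nearly optimal control for $(x,y)$ to time $n$ and imitate it. For the second, condition on the Brownian path up to time $n$. Any continuation then becomes an admissible control from $(X_n,Y_n)$, and monotonicity applies. This conditioning argument is the pseudo-Markov property (Claisse et al., 2016).

Put $\overline j_N=j_N(1,0)$ and $\underline j_N=j_N(0,\bar Y)$. By (29) and the selection argument of Appendix A, $\overline j$ is subadditive and $\underline j$ is superadditive. If $\overline j_N-\underline j_N\le K$ for all $N$, Fekete's lemma gives
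$$\underline j_N\le N\Lambda(\theta)\le\overline j_N.$$
Then (29) implies (3), with $\Lambda$ independent of the initial state.

*Step 3: Bounding the difference.* Let $\theta>0$ and $x\in(0,1)$. Define the positive probabilities
$$p=\mathbb P(X_1\le x\mid X_0=1),\qquad p'=\mathbb P(X_1\ge x\mid X_0=0).$$
Let $\underline F_N\le F_N\le\overline F_N$ be the exponentials of $\theta\underline j_N$, $\theta j_N(x,\bar Y)$, and $\theta\overline j_N$. With $K_2=\bar D+K_1$, (28) and (29) give
$$\overline F_{N+1}\le e^{\theta K_2}\big[pF_N+(1-p)\overline F_N\big],\qquad\underline F_{N+1}\ge p'F_N+(1-p')\underline F_N. \tag{30}$$
Put $R_N=\overline F_N/\underline F_N$, so that $R_0=1$.

For arbitrary $\theta$, choose $x$ close enough to $1$ that $(1-p)e^{\theta K_2}\le1/2$. Then
$$R_{N+1}\le e^{\theta K_2}/p'+R_N/2.$$
Thus $R_N$ is bounded, and Assumption 2 holds.

For small $\theta$, we use a contraction of the type in [6]. Fix $x=1/2$ and put $\pi=\min\{p,p'\}$. The inequalities (30) remain valid with both probabilities replaced by $\pi$. They imply
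$$R_{N+1}\le e^{\theta K_2}\big(\pi+(1-\pi)R_N\big).$$
For sufficiently small $\theta$, induction gives
$$R_N\le\frac{\pi e^{\theta K_2}}{1-(1-\pi)e^{\theta K_2}}=1+O(\theta).$$
Hence $\overline j_N-\underline j_N$ is bounded uniformly in $N$ and small $\theta>0$. Letting $\theta\downarrow0$ for fixed $N$ includes $\theta=0$.

*Step 4: Persistent cloud is strictly more expensive than average.* By (14), we can choose $\varepsilon\in(0,U/2)$ such that, for $E=\{t:I_t>\varepsilon\}$ and all $x$ near $1$,
$$\int_0^1f(t,x)\,dt\le(U-2\varepsilon)\,\mathrm{Leb}(E\cap[0,1]).$$
Let $u'$ be any deterministic admissible control on $[0,N]$ for the inflow $f(t,x)$, starting from a full battery. Its total discharge is at most $\bar Y+N\int_0^1f(t,x)dt$. Consequently, the set
$$E'=\{t\in E\cap[1,N]:u'_t\le U-\varepsilon\}$$
has measure at least $c_1N-C$. Here and below, $c_1,c_2>0$ and $C$ do not depend on $x$, $N$, or $u'$.

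In the actual system started with a full battery, apply Step 1 with $f'=f(\cdot,x)$ and
$$\rho=\frac{1-f_0}{1-f_0x^{f_1}},\qquad\tilde u_t=\min\{U,\ \rho u'_t+f(t,X_t)-f(t,1)\}.$$
Its hypothesis holds because $f(t,1)=\rho f(t,x)$. The control is admissible: $Y_t=0$ forces $Y'_t=0$, and at almost every such time $u'_t=I_t=0$.

The cost rate exceeds that of $u'$ by at most $C(1-\rho)$. When $t\in E'$ and $X_t\le1/2$, the additional discharge lowers it by a fixed positive amount. The probability of $X_t\le1/2$ is bounded below for $t\ge1$. By (3) at $\theta=0$,
$$\Lambda_0N-K\le\mathrm{cost}(u')+C(1-\rho)N-2c_2N+C.$$
Fix $x<1$ so that $C(1-\rho)\le c_2$. Every control for the inflow $f(\cdot,x)$ then costs at least $(\Lambda_0+c_2)N-C$.

*Step 5: Positivity.* By Step 1, the last bound also holds path by path for every actual control over $[n+1,n+1+N]$, whenever $X\ge x$ throughout that interval. For fixed $N$, this event has conditional probability given $\mathcal F_n$ bounded below by a positive constant. Taking $N$ large, we obtain an integer $m$ and $\pi_0>0$ such that, for all $u$ and $n$,
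$$\mathbb P\big(A_{n+m}-A_n\ge\Lambda_0m+2K+1\mid\mathcal F_n\big)\ge\pi_0. \tag{31}$$
In particular, $\Lambda_0\ge\pi_0/m>0$, which completes Assumption 1.

Finally, let $h$ be a $0$-potential bounded by $K$, and put
$$Z=A_{n+m}-A_n-\Lambda_0m+h_{n+m}-h_n.$$
Then $\mathbb E_nZ\ge0$ and $\mathbb P(Z\ge1\mid\mathcal F_n)\ge\pi_0$. Since $e^z\ge1+z+z_+^2/2$, we have $\mathbb E_ne^{\theta Z}\ge1+\pi_0\theta^2/2$. Iterating over consecutive groups of $m$ periods gives
$$\Lambda(\theta)\ge\Lambda_0+\frac{\log(1+\pi_0\theta^2/2)}{m\theta}.$$
Hence $\sigma_*^2\ge\pi_0/m>0$. ∎

**REFERENCES FOR APPENDICES**

J. Claisse, D. Talay, X. Tan, *A pseudo-Markov property for controlled diffusion processes*, SIAM Journal on Control and Optimization, **54**(2016), pp. 1017–1029.

N. El Karoui, *Les aspects probabilistes du contrôle stochastique*, École d'Été de Probabilités de Saint-Flour IX, Lecture Notes in Mathematics, **876**(1981), pp. 73–238.
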